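# The range of the least absolute deviations estimator for autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the values to which the least absolute deviations estimator (LADE) of an autoregression can converge when the fitted model need not be correct. For least squares the answer is the stationarity region. For the LADE it is the set of coefficients for which every explosive solution of the homogeneous recursion is smaller in absolute value than the sum of its past absolute values. We first show that this bound holds, in weak form, for the weighted LADE under heteroscedasticity of unknown form. Second, we attain every point of the set by underfitting a causal autoregression with independent symmetric errors, while the least squares estimator converges to any prescribed stationary point. Third, the example can instead be chosen so that the residual sign autocorrelations used for model checking tend to zero. Apart from a boundary case, the same set is the region in which the LADE is consistent for noncausal autoregressions with infinite mean.

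## 1. Introduction

Suppose that the autoregressive (AR) model

$$y_t=\mu+\phi_1y_{t-1}+\cdots+\phi_py_{t-p}+\varepsilon_t \tag{1.1}$$

is fitted to $y_1,\dots,y_n$ by the weighted least absolute deviations estimator (LADE)

$$\widehat\theta_{wn}=(\widehat\mu_{wn},\widehat\phi_{wn}')'\in\arg\min_{\theta\in\mathbb R^{p+1}}L_n(\theta),\qquad L_n(\theta)=\frac1n\sum_{t=1}^n\frac{|y_t-Y_{t-1}'\theta|}{w_t}. \tag{1.2}$$

Here $Y_{t-1}=(1,y_{t-1},\dots,y_{t-p})'$, the weights $w_t$ are positive, and $y_t$ is set to zero for $t\le0$. We identify $\phi=(\phi_1,\dots,\phi_p)'$ with the polynomial

$$\phi(z)=1-\sum_{j=1}^p\phi_jz^j=\prod_{i=1}^p(1-\lambda_iz).$$

The $\lambda_i$ are called the roots of the model, and a root is explosive if $|\lambda_i|>1$. The stationarity region is $\mathcal S_p=\{\phi:\max_i|\lambda_i|<1\}$.

Zhu (2019) developed estimation, testing and diagnostic checking from (1.2) for errors $\varepsilon_t=g(t/n)u_t$ with unknown scale $g(\cdot)$ and conditional median zero. That paper confines $\phi$ to a compact subset of $\mathcal S_p$. It also applies the estimator to underfitted models, as any diagnostic check must. For the least squares estimator (LSE), the restriction to $\mathcal S_p$ is harmless even then, because the Yule–Walker coefficients of every nondeterministic stationary series lie in $\mathcal S_p$. What set plays this role for the LADE?

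Only partial answers appear to be available. Olsen and Ruzinsky (1989) identified the limit of an underfitted LADE as the best linear predictor in mean absolute error. Such predictors are known in signal processing to be sometimes unstable; see Giacobello et al. (2014). Knockaert (1992) showed that the roots of $\ell^q$ prediction polynomials have modulus less than 2. For $1<q<\infty$ and complex sequences, Cheng, Ross and Seco (2022) found the possible positions of a single root, leaving out $q=1$. These results concern one root at a time and do not say which coefficient vectors occur.

This paper finds the set exactly, for every $p$. We first prove a restriction on the weighted LADE that requires no probability model. Second, we show that every coefficient vector satisfying the restriction strictly is a limit of the estimator. This happens inside the model of Zhu (2019), with independent symmetric errors, when the only mistake is that $p$ is too small. The limit of the LSE can be prescribed at the same time. Third, we show that any of these fits can leave no trace in a given number of residual sign autocorrelations.

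Several ingredients come from elsewhere. The bounds on the roots in Section 4 follow the use of Jensen's formula by Beaucoup, Borwein, Boyd and Pinner (1998). The construction uses the Rudin–Shapiro polynomials (Rudin, 1959). Section 5, which treats the correctly specified model for comparison, adapts a threshold of Elia (2005) from control theory. To our knowledge, the characterization of the range and the results in Sections 2, 3 and 6 are new.

Section 2 determines the range, Section 3 considers diagnostic checking, and Section 4 describes the shape of the range. Sections 5 and 6 treat correctly specified and noncausal models, and Section 7 concludes. The proofs are in the two appendices.

Throughout, $B$ is the backshift operator, $\|\cdot\|$ is the Euclidean norm, and plim is the limit in probability. A real sequence $x=(x_t)$ is identified with the series $x(z)=\sum_tx_tz^t$, so that products are convolutions, and $\|x\|_1=\sum_t|x_t|$. A rational function with no pole on the unit circle is identified with its Laurent expansion there. A real polynomial is *causal* if it equals 1 at the origin and has no zero in the closed unit disc.

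## 2. The range of the weighted LADE

The answer is expressed through the following index.

**Definition 1.** *An explosive path of $\phi$ is a real, absolutely summable sequence $(x_t)_{t\le0}$ such that $x_t=\sum_{j=1}^p\phi_jx_{t-j}$ for all $t\le0$. Let $N(\phi)$ be the smallest $N\ge0$ such that*

$$|x_0|\le N\sum_{t<0}|x_t|\quad\text{for every explosive path of }\phi, \tag{2.1}$$

*and let $\mathcal L_p=\{\phi\in\mathbb R^p:N(\phi)<1\}$.*

The explosive paths are spanned by the real and imaginary parts of $t^j\lambda^t$, where $\lambda$ is an explosive root and $j\ge0$ is less than its multiplicity. Hence $N(\phi)$ depends only on the explosive roots, and it is zero if there are none. Otherwise $1/N(\phi)$ is the minimum of $\sum_{t<0}|x_t|$ over paths with $x_0=1$, a finite-dimensional convex problem. If there is exactly one explosive root $\lambda$, counted with multiplicity, then $N(\phi)=|\lambda|-1$.

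Our first result concerns fixed arrays of data and weights, both of which may depend on $n$.

**Assumption 2.1.** *For some constants, $0<\underline C\le w_t\le\overline C<\infty$. Moreover, $n^{-1}\sum_{t<n}|w_{t+1}-w_t|\to0$.*

**Assumption 2.2.** *(i) $\lim_{K\to\infty}\limsup_nn^{-1}\sum_{t=1}^n|y_t|I(|y_t|>K)=0$; (ii) $\liminf_n\min_\theta L_n(\theta)>0$.*

Assumption 2.1 allows the weights to depend on the data. Assumption 2.2 says that a vanishing fraction of the observations does not dominate the sample, and that the fit is not asymptotically perfect. Neither assumption involves stationarity.

**Theorem 2.1.** *Under Assumptions 2.1–2.2, every limit point $\phi$ of $\widehat\phi_{wn}$ satisfies $N(\phi)\le1$.*

For the converse, let the data be generated from zero initial values by

$$A(B)y_t=g(t/n)u_t,\qquad u_t=\sigma_t\eta_t,\qquad t=1,\dots,n, \tag{2.2}$$

where $A$ is a causal polynomial. The variables $\sigma_t,\eta_t$, $t\in\mathbb Z$, are mutually independent, $\eta_t\sim N(0,1)$, and for some $\delta\in(0,1)$,

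$$P(\sigma_t=1)=1-\delta,\qquad P(\sigma_t=\delta^{-2})=\delta. \tag{2.3}$$

Thus $u_t$ is an i.i.d. contaminated normal sequence. For the scale and the weights we use the condition of Zhu (2019).

**Assumption 2.3.** *$w_t=w(t/n)$, and the positive functions $g$ and $w$ on $[0,1]$ are bounded away from zero and infinity and have finitely many discontinuities.*

Let $\check\theta_n$ be the LSE of model (1.1). Our main result is the following.

**Theorem 2.2.** *Let $\phi\in\mathcal L_p$ and $a\in\mathcal S_p$. There are a causal polynomial $A$ and a number $\delta$ such that, under (2.2)–(2.3),*

$$\operatorname{plim}\widehat\theta_{wn}=(0,\phi')'\quad\text{and}\quad\operatorname{plim}\check\theta_n=(0,a')'$$

*for all $g$ and $w$ satisfying Assumption 2.3.*

For stationary data the two directions match exactly. Call a strictly stationary process *regular* if it has a finite mean, is mixing in the sense of ergodic theory, and all its finite-dimensional distributions have positive densities.

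**Corollary 2.1.** *Let $w_t\equiv1$. For every regular process, $\widehat\phi_{wn}$ converges almost surely to a constant. The set of these limits over all regular processes is $\mathcal L_p$.*

**Remark 1.** The limit of the LSE puts no constraint on the limit of the LADE. For example, there is a causal autoregression with i.i.d. symmetric errors, and all moments finite, whose fitted AR(1) coefficient tends to $0$ under least squares and to $1.99$ under least absolute deviations.

**Remark 2.** Theorem 2.2 does not conflict with the theorems of Zhu (2019), which assume that the fitted order is large enough. It does describe the restricted estimator when the order is too small. If $\phi\notin\mathcal S_p$, that estimator lies on the boundary of its parameter space with probability tending to one, because an interior minimizer of a convex function is a global one.

## 3. Model diagnostic checking

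Let $\widehat r_{wn,k}$ be the lag-$k$ sample autocorrelation of $\operatorname{sgn}(y_t-Y_{t-1}'\widehat\theta_{wn})$. The portmanteau statistic of Zhu (2019) is a quadratic form in $\widehat r_{wn,1},\dots,\widehat r_{wn,M}$. One might expect an explosive fit to stable data to force one of these autocorrelations away from zero. In fact, requiring them to vanish removes no point from the range.

**Theorem 3.1.** *Let $\phi\in\mathcal L_p$ and $M\ge1$. There are a causal polynomial $A$ and a number $\delta$ such that, under (2.2)–(2.3),*

$$\operatorname{plim}\widehat\theta_{wn}=(0,\phi')'\quad\text{and}\quad\operatorname{plim}\widehat r_{wn,k}=0\quad(k=1,\dots,M)$$

*for all $g$ and $w$ satisfying Assumption 2.3.*

Theorems 2.2 and 3.1 rest on the same mechanism. When $\delta$ is small, the LADE is governed by rare large errors, and hence by the $\ell^1$ norm of the filtered impulse response. The LSE and the sign autocorrelations are governed by the spectral density. A long impulse response can have a large $\ell^1$ norm and a uniformly small Fourier transform, so these two features can be designed separately.

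## 4. The shape of the range

The total explosiveness of a fit can be measured by its Mahler measure

$$\mathcal M(\phi)=\prod_{i=1}^p\max(1,|\lambda_i|).$$

Let $\widetilde\phi$ be obtained from $\phi$ by replacing each explosive root $\lambda$ with $1/\bar\lambda$. Then

$$|\phi(z)|=\mathcal M(\phi)\,|\widetilde\phi(z)|\quad\text{for }|z|=1, \tag{4.1}$$

so this replacement divides the residual variance of any stationary series by $\mathcal M(\phi)^2$.

By Lemma B.1, $\phi\in\mathcal L_p$ exactly when its zeros in the open unit disc are zeros of a real power series $1+\sum_{k\ge1}s_kz^k$ with $\sup_k|s_k|<1$. This has the following consequences.

**Corollary 4.1.** *(i) $\mathcal L_p$ contains the closure of $\mathcal S_p$ and the cube $(-1,1)^p$.*

*(ii) For every $p$, the supremum of $\max_i|\lambda_i|$ over $\mathcal L_p$ is 2, and it is not attained.*

*(iii) There is an absolute constant $c>0$ such that*

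$$c\sqrt p\le\sup_{\phi\in\mathcal L_p}\mathcal M(\phi)\le\sqrt{e(p+1)}.$$

Part (ii) recovers the radius of Knockaert (1992). Part (iii) shows that the roots constrain one another strongly, since bounding each root separately would give only $\mathcal M(\phi)<2^p$.

**Example 1.** (*A seasonal fit.*) Let $\phi(z)=1-bz^p$ with $|b|>1$, so that all $p$ roots are explosive. An explosive path satisfies $x_{-kp}=b^{-k}x_0$, and its other terms can be zero. Hence $N(\phi)=|b|-1$, and $\phi\in\mathcal L_p$ exactly when $|b|<2$. In particular, $\mathcal L_1=(-2,2)$.

**Remark 3.** A strongly explosive limit requires substantial variation in $\sigma_t$. Let $y_t=\alpha(B)(\sigma_t\eta_t)$ with $0<\|\alpha\|_1<\infty$. Suppose that $\sigma_t>0$ is stationary, square integrable and independent of the i.i.d. standard normal $\eta_t$. By symmetry the optimal intercept is zero. Jensen's inequality gives, for every polynomial $\psi$,

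$$(E\sigma_t)\|\psi\alpha\|\le\sqrt{\pi/2}\;E|\psi(B)y_t|\le(E\sigma_t^2)^{1/2}\|\psi\alpha\|.$$

Comparing the minimizer $\phi$ with $\widetilde\phi$ through (4.1) yields $\mathcal M(\phi)^2\le E\sigma_t^2/(E\sigma_t)^2$.

## 5. The correctly specified model

We next ask how much of $\mathcal L_p$ remains if (1.1) is the true conditional median. With $\mathcal F_t=\sigma(y_s;s\le t)$, this means

$$P(\varepsilon_t>0\mid\mathcal F_{t-1})=P(\varepsilon_t<0\mid\mathcal F_{t-1})=1/2. \tag{5.1}$$

Koenker and Xiao (2006) observed that unit or explosive roots at some quantiles are compatible with stationarity. For the median, the exact region is as follows.

**Theorem 5.1.** *For any $\mu$, there is a strictly stationary process with finite variance satisfying (1.1) and (5.1) if and only if $\mathcal M(\phi)<\sqrt2$.*

For $p=2$ this region is $\{|\phi_2|<\sqrt2,\ \phi_2+\sqrt2|\phi_1|<2\}$. For a regular process with finite variance, a limit with $\mathcal M(\phi)\ge\sqrt2$ therefore proves misspecification, even when the sign autocorrelations vanish.

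**Remark 4.** An error with median zero can push in a chosen direction only half of the time. It thus acts like a control signal that is lost with probability $1/2$. The constant $\sqrt2$ is the mean square stabilization threshold for such a channel (Elia, 2005; see also Ranade and Sahai, 2019). We give a direct proof in the present setting.

## 6. Noncausal models with heavy tails

The processes in Theorem 2.2 are constructed for the purpose, but $\mathcal L_p$ also arises in a standard model. Let $\phi_0$ have no zero on the unit circle, and let $y_t$ be the strictly stationary, possibly noncausal, solution of

$$\phi_0(B)y_t=\zeta_t,\qquad \zeta_t\text{ i.i.d.},\quad E|\zeta_t|=\infty,\quad E\log^+|\zeta_t|<\infty. \tag{6.1}$$

The usual theory of the LADE under heavy tails assumes causality (Davis, Knight and Liu, 1992). Noncausal models are normally fitted by other methods; see Breidt, Davis and Trindade (2001).

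**Theorem 6.1.** *Let (6.1) hold and let $w_t\equiv1$. If $N(\phi_0)<1$, then $\operatorname{plim}\widehat\phi_{wn}=\phi_0$. If $N(\phi_0)>1$, then $\widehat\phi_{wn}$ lies outside some fixed neighborhood of $\phi_0$ with probability tending to one.*

Neither symmetry nor regular variation of the errors is needed.

**Example 2.** (*A noncausal Cauchy model.*) Gouriéroux and Zakoïan (2017) model bubbles by $y_t=\rho y_{t+1}+\zeta_t$, with Cauchy errors and $0<|\rho|<1$. By (A.5), the limiting criterion for the slope $b$ of $y_t$ on $y_{t-1}$ is proportional to $|b|+|1-b\rho|/(1-|\rho|)$. The LADE of the slope therefore tends to $1/\rho$ if $|\rho|>1/2$, and to $0$ if $|\rho|<1/2$.

## 7. Concluding remarks

For the LADE, the set $\mathcal L_p$ takes the place that the stationarity region has for least squares. Underfitting alone produces every point of it, and neither the least squares fit nor the vanishing of finitely many sign autocorrelations excludes any point. An explosive LADE therefore does not show that the series is explosive.

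Our construction gives no useful bound on the order of $A$, and the range for a given true order remains open. Theorem 3.1 concerns probability limits and does not give the rejection probability of the portmanteau test. We have also not settled the case $N(\phi_0)=1$ in Theorem 6.1.

## Appendix A: Proofs of theorems

We use the convexity lemma (Pollard, 1991): random convex functions on $\mathbb R^d$ that converge pointwise in probability to a finite deterministic function converge uniformly on compact sets. If the limit has a unique minimizer, the minimizers converge to it. The same statements hold with almost sure convergence.

**Proof of Theorem 2.1.** Pass to a subsequence along which $\widehat\phi_{wn}\to\phi$. Since $L_n(\widehat\theta_{wn})\le L_n(0)=O(1)$, the intercept is bounded. Hence the residuals $e_t$ inherit Assumption 2.2(i). That assumption also gives $\max_t|y_t|=o(n)$.

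By the subgradient condition, there are numbers $a_t$ with

$$|a_t|\le1/w_t,\qquad a_te_t=|e_t|/w_t,\qquad\sum_{t=1}^na_tY_{t-1}=0.$$

Set $y_t=0$ for $t>n$, and let $c_{nk}=n^{-1}\sum_{t=1}^na_ty_{t+k}$. These numbers are uniformly bounded and vanish for $-p\le k<0$. Along a further subsequence, $c_{nk}\to c_k$ for each $k$, and $L_n(\widehat\theta_{wn})\to D>0$. Because $\sum_ta_t=0$, for $k\ge0$ we have

$$d_k:=c_k-\sum_{j=1}^p\phi_jc_{k-j}=\lim\frac1n\sum_{t=1}^{n-k}a_te_{t+k}.$$

Thus $d_0=D$ and

$$|d_k|\le\limsup\frac1n\sum_{t=1}^{n-k}\frac{|e_{t+k}|}{w_t}=D.$$

In the last step $w_t$ is replaced by $w_{t+k}$, using Assumption 2.1 when $|e_{t+k}|\le K$ and Assumption 2.2(i) otherwise.

For any explosive path $x$, rearranging an absolutely convergent sum gives

$$\sum_{k\ge0}d_kx_{-k}=\sum_{k\ge0}c_k\Big(x_{-k}-\sum_{j=1}^p\phi_jx_{-k-j}\Big)=0. \tag{A.1}$$

Hence $N(\phi)\le\sup_{k\ge1}|d_k|/d_0\le1$. $\square$

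Theorems 2.2 and 3.1 follow from two propositions. For a causal polynomial $A$ and the errors $u_t$ in (2.2)–(2.3), define

$$y_t^\circ=A(B)^{-1}u_t,\qquad e_t^\circ=\phi(B)y_t^\circ,\qquad F=E\big[\operatorname{sgn}(e_t^\circ)(y_{t-1}^\circ,\dots,y_{t-p}^\circ)'\big].$$

The process $y_t^\circ$ is regular. Indeed, it is a function of an i.i.d. sequence, and given $\{\sigma_t\}$ its finite-dimensional distributions are nondegenerate normal.

**Proposition A.1.** *Suppose that $F=0$ and that (2.2)–(2.3) and Assumption 2.3 hold. Then*

$$\operatorname{plim}\widehat\theta_{wn}=(0,\phi')',\qquad\operatorname{plim}\check\theta_n=(0,a_A')',\qquad\operatorname{plim}\widehat r_{wn,k}=E\operatorname{sgn}(e_t^\circ e_{t-k}^\circ),$$

*where $a_A$ is the vector of order-$p$ Yule–Walker coefficients of $y_t^\circ$.*

**Proof.** Write $1/A=\sum_j\alpha_jz^j$. Put $g_t=g(t/n)$ for $t\ge1$ and $g_t=0$ for $t\le0$. For fixed $k\ge0$, dominated convergence gives

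$$\frac1n\sum_{t=1}^nE(y_{t-k}-g_ty^\circ_{t-k})^2=Eu_0^2\sum_j\alpha_j^2\,\frac1n\sum_{t=1}^n(g_{t-k-j}-g_t)^2\to0. \tag{A.2}$$

Approximate $g$ and $1/w$ by step functions and apply the ergodic theorem. For $\theta=(\mu,\psi')'$ this yields

$$\operatorname{plim}L_n(\theta)=\int_0^1\frac{E|g(s)\psi(B)y_0^\circ-\mu|}{w(s)}\,ds.$$

Since $\psi(B)y_0^\circ$ is symmetric with a positive density, the unique minimizer in $\mu$ is zero. The limit is then a positive multiple of $E|\psi(B)y_0^\circ|$. This function is strictly convex, because the residuals at two distinct parameters have opposite signs with positive probability. Its gradient at $\phi$ is $-F=0$. The first claim follows from the convexity lemma.

In the same way, the sample means of the lagged data tend to zero, and their second moments tend to $\int_0^1g^2$ times those of $y^\circ_t$. This gives the second claim.

Finally, (A.2) and the first claim show that the residuals $e_t$ satisfy $n^{-1}\sum_t|e_t-g_te_t^\circ|\to0$ in probability. As $e_t^\circ$ has no atom at zero, the signs of $e_t$ and $e_t^\circ$ differ for a fraction $o_p(1)$ of the indices. The third claim follows from the ergodic theorem and $E\operatorname{sgn}(e_t^\circ)=0$. $\square$

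Let $\mathbb B$ be the closed unit ball of $\mathbb R^p$, and write $v(z)=\sum_{j=1}^pv_jz^j$ for $v\in\mathbb R^p$. Let $\mathbb B_0$ be a closed ball centered at the origin of some $\mathbb R^m$. For $c\in\mathbb B_0$, let $\Psi_c$ be a ratio of two causal polynomials of bounded degree whose coefficients are continuous in $c$.

**Proposition A.2.** *Let $N(\phi)<1$ and $\epsilon>0$. There are a number $\delta_0>0$ and causal polynomials $A_{v,c}$ of bounded degree, continuous in $(v,c)\in\mathbb B\times\mathbb B_0$, with the following properties.*

*(i) $|1/A_{v,c}-\Psi_c|\le\epsilon$ on the unit circle.*

*(ii) Let $\delta\le\delta_0$, and let $F(v,c)$ be the value of $F$ for $A=A_{v,c}$. If $G:\mathbb B\times\mathbb B_0\to\mathbb R^m$ is continuous and $c'G(v,c)>0$ whenever $c\in\partial\mathbb B_0$, then $F$ and $G$ have a common zero.*

**Proof.** *Step 1: a waveform for each direction.* By Lemma B.3, each unit vector $v$ admits $\tau>0$ and a polynomial $x$ such that $\|(\phi-\tau v)x\|_1<\|\phi x\|_1$. This inequality persists for nearby $v$ and, by convexity, for smaller positive $\tau$. By compactness there are one $\tau$, a finite open cover $\{U_i\}_{i\ge1}$ of the unit sphere, and polynomials $x^{(i)}$ such that the inequality holds for $x^{(i)}$ on $U_i$.

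Take a continuous partition of unity $\{\pi_i\}$ subordinate to this cover, and an integer $L_0>p+\max_i\deg x^{(i)}$. Put $b_0=0$ and, for $v\ne0$,

$$b_v(z)=\|v\|\sum_i\pi_i(v/\|v\|)\,z^{iL_0}x^{(i)}(z).$$

The summands still have disjoint supports after multiplication by a polynomial of degree at most $p$. By continuity and compactness, there is therefore $\gamma>0$ such that

$$\|(\phi-\tau v)b_v\|_1\le\|\phi b_v\|_1-\gamma\quad\text{whenever }\|v\|=1.$$

*Step 2: making its Fourier transform small.* For $K$ a power of 2, the Rudin–Shapiro polynomial $R_K$ has $K$ coefficients, all equal to $\pm1$, and satisfies $|R_K(z)|\le\sqrt{2K}$ for $|z|\le1$ (Rudin, 1959). Fix $L>p+\max_v\deg b_v$, and set

$$T_v(z)=K^{-3/4}b_v(z)R_K(z^L),\qquad\Psi_{v,c}=\Psi_c+T_v.$$

Then $T_v(0)=0$, and $\sup_{|z|\le1}|T_v(z)|=O(K^{-1/4})$ uniformly in $v$. On the other hand, $\|fT_v\|_1=K^{1/4}\|fb_v\|_1$ whenever $\deg f\le p$.

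The norms $\|\Psi_c\|_1$ are bounded, and $|\Psi_c|$ is uniformly bounded below on the closed unit disc. We can thus fix $K$ so large that $\Psi_{v,c}$ has no zero in that disc, $|T_v|\le\epsilon/2$ there, and

$$\|(\phi-\tau v)\Psi_{v,c}\|_1\le\|\phi\Psi_{v,c}\|_1-2\quad\text{whenever }\|v\|=1.$$

*Step 3: a finite order.* By compactness, the functions $\Psi_{v,c}$ and $1/\Psi_{v,c}$ are analytic and uniformly bounded on a disc of radius greater than 1. Let $A_{v,c}$ be the Taylor polynomial of $1/\Psi_{v,c}$ of degree $r$. By Cauchy's estimates, $A_{v,c}$ is causal for large $r$, and $\|1/A_{v,c}-\Psi_{v,c}\|_1\to0$ uniformly as $r\to\infty$. Fix $r$ so that (i) holds and

$$\|(\phi-\tau v)/A_{v,c}\|_1\le\|\phi/A_{v,c}\|_1-1\quad\text{whenever }\|v\|=1. \tag{A.3}$$

*Step 4: a fixed point.* The sequences in (A.3) range over a compact subset of $\ell^1$. By Lemma B.4(i), for all small $\delta$,

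$$E|e_t^\circ-\tau v(B)y_t^\circ|<E|e_t^\circ|\quad\text{whenever }\|v\|=1.$$

The left side is at least $E|e_t^\circ|-\tau v'F(v,c)$. Hence $v'F(v,c)>0$ whenever $\|v\|=1$. The map $F$ is continuous, since $y_t^\circ$ depends continuously on $(v,c)$ in mean square and $e_t^\circ$ has no atom at zero.

Let $\Pi$ and $\Pi_0$ be the nearest-point projections onto $\mathbb B$ and $\mathbb B_0$. By Brouwer's theorem, the map

$$(v,c)\mapsto\big(\Pi(v-F(v,c)),\ \Pi_0(c-G(v,c))\big)$$

has a fixed point. If $F\ne0$ there, then $\|v\|=1$ and $F$ is a negative multiple of $v$, which is impossible. The same argument gives $G=0$. $\square$

**Proof of Theorem 2.2.** Choose $\mathbb B_0\subset\mathbb R^p$ with $a+\mathbb B_0\subset\mathcal S_p$, and let

$$\Psi_c(z)=\Big\{1-\sum_{j=1}^p(a_j+c_j)z^j\Big\}^{-1}.$$

The spectral density $|\Psi_c|^2$ has Yule–Walker coefficients $a+c$. By Proposition A.2(i), the continuous map $G(v,c)=a_{A_{v,c}}-a$ therefore tends to $c$ uniformly as $\epsilon\to0$. For small $\epsilon$, we have $c'G>0$ on $\partial\mathbb B_0$. Take the common zero from Proposition A.2(ii) and apply Proposition A.1. $\square$

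**Proof of Corollary 2.1.** The function $E|y_t-Y_{t-1}'\theta|$ is coercive, differentiable and, as in Proposition A.1, strictly convex. By the ergodic theorem and the convexity lemma, the LADE converges almost surely to its minimizer $(\mu,\phi')'$.

Let $e_t$ be the stationary residual at this point, and put $c_k=E[\operatorname{sgn}(e_0)y_k]$. The first-order conditions give $E\operatorname{sgn}(e_0)=0$ and $c_k=0$ for $-p\le k<0$. Hence (A.1) holds with $d_k=E[\operatorname{sgn}(e_0)e_k]$. For $k\ge1$, the product $e_0e_k$ takes both signs with positive probability, so $|d_k|<d_0$. Mixing gives $d_k\to0$. Therefore $N(\phi)\le\sup_{k\ge1}|d_k|/d_0<1$.

Conversely, for $\phi\in\mathcal L_p$, the regular process $y_t^\circ$ from the preceding proof satisfies the first-order conditions at $(0,\phi')'$. $\square$

**Proof of Theorem 3.1.** For $c$ in a small ball $\mathbb B_0\subset\mathbb R^M$ and $0<\varrho<1$, take

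$$\Psi_c(z)=\frac{1+\sum_{k=1}^Mc_kz^k}{\widetilde\phi(\varrho z)},\qquad G_k(v,c)=E\operatorname{sgn}(e_t^\circ e_{t-k}^\circ).$$

The map $G=(G_1,\dots,G_M)'$ is continuous for the same reason as $F$.

Since $|1-s|\le2|1-\varrho s|$ for $|s|\le1$, the ratio $|\widetilde\phi(z)/\widetilde\phi(\varrho z)|$ is at most $2^p$ on the unit circle. It tends to 1 almost everywhere as $\varrho\uparrow1$. Let $\rho_k$ be the lag-$k$ autocorrelation of $e_t^\circ$. By (4.1) and Proposition A.2(i), taking $\varrho$ near 1 and then $\epsilon$ small makes $\rho_k$ uniformly as close as we wish to the autocorrelation of the moving average with coefficients $(1,c_1,\dots,c_M)$. The latter is $c_k+O(\|c\|^2)$.

With $\varrho$ and $\epsilon$ fixed, the coefficients of $\phi/A_{v,c}$ decay geometrically, uniformly in $(v,c)$, and the constant coefficient is 1. Lemma B.4(ii) and the arcsine formula for normal signs give $G_k\to(2/\pi)\arcsin\rho_k$ uniformly as $\delta\to0$.

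Thus $G=(2/\pi)c+O(\|c\|^2)$, up to an error that can be made uniformly small. Choose the radius of $\mathbb B_0$, then $\varrho$, then $\epsilon$, and then $\delta$, so that $c'G>0$ on $\partial\mathbb B_0$. Propositions A.2 and A.1 complete the proof. $\square$

**Proof of Corollary 4.1.** We have $N(\phi)=0$ on the closure of $\mathcal S_p$, and the recursion at $t=0$ gives $N(\phi)\le\max_j|\phi_j|$. This proves (i).

Let $\phi\in\mathcal L_p$, and let $S$ attain the minimum in Lemma B.1. For an explosive root $\lambda$, the equation $S(1/\lambda)=0$ gives $1\le N(\phi)/(|\lambda|-1)$, so $|\lambda|<2$. The polynomials $1-bz$ with $b\uparrow2$ show that the bound is sharp. This proves (ii).

For $0<\varrho<1$, Jensen's formula, Jensen's inequality and Parseval's identity give

$$\varrho^p\mathcal M(\phi)\le\prod_i\max(1,\varrho|\lambda_i|)\le\exp\Big\{\frac1{2\pi}\int_0^{2\pi}\log|S(\varrho e^{i\omega})|\,d\omega\Big\}\le(1-\varrho^2)^{-1/2}.$$

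Taking $\varrho^2=p/(p+1)$ proves the upper bound in (iii).

Balister et al. (2020) proved that, for an absolute $c>0$ and every $p\ge2$, some polynomial $P$ of degree $p$ with coefficients $\pm1$ satisfies $|P|\ge c\sqrt p$ on the unit circle. We may take $P(0)=1$. Then $P(\varrho z)\in\mathcal L_p$ by (i), and its Mahler measure tends to $\mathcal M(P)\ge c\sqrt p$ as $\varrho\uparrow1$. For $p=1$ the supremum is 2. $\square$

**Proof of Theorem 5.1.** We begin with a change of coordinates. Let $\chi(z)=\prod_{i=1}^q(1-\lambda_iz)$ be real, with every $|\lambda_i|>\varrho>0$. Let $\Phi$ be its companion matrix, let $b=(1,0,\dots,0)'$, and put

$$H=\sum_{j\ge1}\varrho^{2j}\Phi^{-j}bb'(\Phi')^{-j}.$$

Since $b$ is a cyclic vector for $\Phi$, the matrix $H$ is positive definite. It satisfies $\Phi H\Phi'=\varrho^2(H+bb')$. Write $H^{-1/2}b=\beta\iota$ with $\beta>0$ and $\|\iota\|=1$. The polar decomposition gives

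$$H^{-1/2}\Phi H^{1/2}=\varrho\{I+(m-1)\iota\iota'\}U,$$

where $U$ is orthogonal and $m=(1+\beta^2)^{1/2}$. Taking determinants shows that $m=\prod_i(|\lambda_i|/\varrho)$.

For any sequence $x_t$, put $X_t=H^{-1/2}(x_t,\dots,x_{t-q+1})'$ and $\xi_t=\iota'UX_{t-1}$. Then

$$\|X_t\|^2=\varrho^2(\|X_{t-1}\|^2-\xi_t^2)+\{\varrho m\xi_t+\beta\chi(B)x_t\}^2. \tag{A.4}$$

*Necessity.* We may assume that $\phi$ has explosive roots. Let $\chi$ collect them and take $\varrho=1$, so that $m=\mathcal M(\phi)$. The process $x_t=(\phi/\chi)(B)y_t-\mu/\chi(1)$ is stationary and satisfies $\chi(B)x_t=\varepsilon_t$. By (A.4) and (5.1),

$$E\xi_t^2=E(m\xi_t+\beta\varepsilon_t)^2\ge E\big[(m^2\xi_t^2+\beta^2\varepsilon_t^2)I(\xi_t\varepsilon_t\ge0)\big]>\tfrac12m^2E\xi_t^2.$$

Hence $m^2<2$.

*Sufficiency.* If $\phi\in\mathcal S_p$, use i.i.d. normal errors. Otherwise let $\chi$ collect the roots with $|\lambda_i|\ge1$, and choose $\varrho<1$ so that $m^2<2$. Let $\eta_t$ be i.i.d. $N(0,1)$, and choose $\kappa>0$ with $m^2P(\eta_t\le\kappa)\le1$. Put $d_t=-\varrho m\xi_t/\beta$, and let $s_t=1$ if $d_t\ge0$ and $s_t=-1$ otherwise. Define a Markov chain $X_t$ by

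$$\chi(B)x_t=\mu+\varepsilon_t,\qquad\varepsilon_t=s_t\eta_t+d_tI(\eta_t>\kappa).$$

Then $\operatorname{sgn}(\varepsilon_t)=s_t\operatorname{sgn}(\eta_t)$ takes each sign with conditional probability $1/2$.

Without the input $\mu+s_t\eta_t$, the conditional mean of (A.4) would be at most $\varrho^2\|X_{t-1}\|^2$. Minkowski's inequality therefore gives

$$(E\|X_t\|^2)^{1/2}\le\varrho(E\|X_{t-1}\|^2)^{1/2}+\beta(|\mu|+1).$$

The transition law is weakly continuous in the state, including where $d_t=0$, because $\eta_t$ is symmetric. The time averages of the laws of $X_t$ started from zero have bounded second moments. Any weak limit point of these averages is thus an invariant law with finite second moment.

Take the stationary chain and put $y_t=(\chi/\phi)(B)x_t$. Since $\phi/\chi$ is causal, $y$ and $x$ generate the same filtration, and (1.1) and (5.1) hold. $\square$

**Proof of Theorem 6.1.** Let $S_n=\sum_{t=1}^n|\zeta_t|$, so that $S_n/n\to\infty$ almost surely. For fixed $m\in\mathbb R$ and $\psi\in\mathbb R^p$, we claim that

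$$\operatorname{plim}\frac n{S_n}L_n\big((mS_n/n,\psi')'\big)=|m|+\|\psi/\phi_0\|_1. \tag{A.5}$$

The reason, familiar from Davis and Resnick (1985), is that large errors are isolated in time.

The coefficients $b_j$ of $\psi/\phi_0$ decay geometrically. By the logarithmic moment condition, the initial values and the errors with indices outside $[1,n]$ contribute $O_p(1)$ to $nL_n$. After removing them, truncation to $|j|\le J$ changes the ratio in (A.5) by at most $\sum_{|j|>J}|b_j|$. For finitely many real numbers,

$$0\le\sum_i|a_i|-\Big|\sum_ia_i\Big|\le2\sum_{i<j}\min(|a_i|,|a_j|).$$

It thus suffices to show that, for each $k\ge1$, the sums

$$\sum_{t\le n}\min(|\zeta_t|,S_n/n)\quad\text{and}\quad\sum_{t\le n-k}\min(|\zeta_t|,|\zeta_{t+k}|)$$

are $o_p(S_n)$. Let $f_n(K)$ be the fraction of $|\zeta_1|,\dots,|\zeta_n|$ that exceed $K$. The first sum is at most $nK+S_nf_n(K)$. By exchangeability, so is the conditional mean of the second given the order statistics. Letting $n\to\infty$ and then $K\to\infty$ proves (A.5).

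Write $\psi(z)=\phi_0(z)-v(z)$ and $h=v/\phi_0$. If $N(\phi_0)<1$ and $v\ne0$, Lemma B.2 gives

$$\|\psi/\phi_0\|_1\ge1-|h_0|+\sum_{t\ne0}|h_t|>1.$$

The limit in (A.5) then has the unique minimizer $(0,\phi_0)$, and consistency follows from the convexity lemma.

If $N(\phi_0)>1$, take an explosive path with $x_0>\sum_{t<0}|x_t|$ and extend it by zeros for $t>0$. Then $v=\phi_0x$ has the form $\sum_{j=1}^pv_jz^j$, and

$$\|(\phi_0-\tau v)/\phi_0\|_1=\|1-\tau x\|_1<1$$

for small $\tau>0$. When $\|\widehat\phi_{wn}-\phi_0\|\le1$, we have $n|\widehat\mu_{wn}|\le C\sum_t|y_t|=O_p(S_n)$. Uniform convergence in (A.5) on compact sets therefore excludes a neighborhood of $\phi_0$. $\square$

## Appendix B: Some technical lemmas

**Lemma B.1.** *$N(\phi)$ is the minimum of $\sup_{k\ge1}|s_k|$ over real power series $S(z)=1+\sum_{k\ge1}s_kz^k$ with bounded coefficients that vanish at every zero of $\phi$ in the open unit disc, with at least the same multiplicity.*

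**Proof.** By the description of the explosive paths in Section 2, the vanishing condition is equivalent to $x_0+\sum_{k\ge1}s_kx_{-k}=0$ for every such path. It thus says that $(s_k)$ represents an extension to $\ell^1$ of the linear functional $(x_{-1},x_{-2},\dots)\mapsto-x_0$. This functional has norm $N(\phi)$, and the Hahn–Banach theorem gives the result. $\square$

**Lemma B.2.** *Let $N(\phi)<1$ and $0\ne v\in\mathbb R^p$. If $h=v/\phi$ has no pole on the unit circle, then $|h_0|<\sum_{t\ne0}|h_t|$.*

**Proof.** The product $\phi h=v$ has no terms of order $t\le0$, so $(h_t)_{t\le0}$ is an explosive path. Hence $|h_0|\le N(\phi)\sum_{t<0}|h_t|$. As $h\neq0$, the claim follows. $\square$

The next lemma allows unit roots. Its proof uses the classical link between diagonal dominance and contraction in $\ell^1$.

**Lemma B.3.** *Let $N(\phi)<1$ and $0\ne v\in\mathbb R^p$. There are $\tau>0$ and a real polynomial $x$ such that $\|(\phi-\tau v)x\|_1<\|\phi x\|_1$.*

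**Proof.** Suppose instead that $\|\phi x\|_1\le\|(\phi-\tau v)x\|_1$ for all $\tau>0$ and all real polynomials $x$.

We first remove common factors. Write $\phi=dP$ and $v=dV$, where $P$ and $V$ are coprime real polynomials and $d(z)=\prod_i(1-\nu_iz)$. The real polynomial $D_L(z)=\prod_i(1-\nu_i^Lz^L)$ is divisible by $d$, and $\|fD_L\|_1=\|f\|_1\|D_L\|_1$ whenever $\deg f<L$. Applying the supposed inequality to $xD_L/d$ with $L$ large gives

$$\|Px\|_1\le\|(P-\tau V)x\|_1. \tag{B.1}$$

By shifting and continuity, (B.1) holds for every real $x\in\ell^1(\mathbb Z)$.

Next, $P-\tau V$ has no zero $e^{i\omega}$ on the unit circle. If it had one, then $P(e^{i\omega})\ne0$ by coprimality. For $x=\sum_{t=0}^T\cos(t\omega)z^t$, the right side of (B.1) would stay bounded as $T\to\infty$, while the left side would diverge.

We may therefore take $x=1/(P-\tau V)$ in (B.1). With $h=V/P=v/\phi$, this gives

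$$\|W_\tau\|_1\le1\quad\text{for all }\tau>0,\qquad\text{where }W_\tau=\frac P{P-\tau V}=\frac1{1-\tau h}. \tag{B.2}$$

If $P$ has no zero on the unit circle, then $h\in\ell^1$, and as $\tau\downarrow0$,

$$\|W_\tau\|_1=1+\tau\Big(h_0+\sum_{t\ne0}|h_t|\Big)+O(\tau^2).$$

By Lemma B.2 this exceeds 1 for small $\tau$, contradicting (B.2).

If $P$ has a zero on the unit circle, then so does $W_\tau$. Hence $\|W_\tau\|_1$ is at least twice the absolute value of the constant coefficient of $W_\tau$. On the circle, $|W_\tau|\le1$ by (B.2), and $W_\tau\to1$ almost everywhere as $\tau\downarrow0$. The constant coefficient therefore tends to 1, which again contradicts (B.2). $\square$

**Lemma B.4.** *Let $u_t=\sigma_t\eta_t$ be as in (2.2)–(2.3), and let $\delta\to0$.*

*(i) $E|b(B)u_t|/E|u_t|\to\|b\|_1$, uniformly for $b$ in compact subsets of $\ell^1$.*

*(ii) For fixed $C$ and $q<1$, $b(B)u_t-b(B)\eta_t\to0$ in probability, uniformly over sequences $(b_j)_{j\ge0}$ with $|b_j|\le Cq^j$.*

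**Proof.** (i) First let $b$ have finite support. Condition on the scales, and separate the cases in which none, one, or more than one of the relevant scales is large. This gives

$$\sqrt{\pi/2}\;E|b(B)u_t|=E\Big(\sum_jb_j^2\sigma_{t-j}^2\Big)^{1/2}=\delta^{-1}\|b\|_1+O(1),$$

which proves convergence for such $b$. For every $\delta$, the ratio in (i) is a seminorm bounded by $\|b\|_1$. The convergence therefore extends to $\ell^1$ and is uniform on compact sets.

(ii) The difference equals $(\delta^{-2}-1)\sum_jb_jI(\sigma_{t-j}\ne1)\eta_{t-j}$. Let $J=\lceil\delta^{-1/2}\rceil$. The terms with $j<J$ all vanish with probability at least $1-J\delta$. The sum of the others has mean absolute value $O(\delta^{-1}q^J)$, which tends to zero. $\square$
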